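\documentclass[a4paper,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Convergence Proof for\\ Successive Pseudo-Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Yang and Pesavento that every limit point of the successive pseudo-convex approximation algorithm is stationary. One fixed trial stepsize handles both the exact and the successive line search, and a chain of two inequalities then gives stationarity. The proof needs no stability theorem from parametric optimization, no mean value theorem and no analysis of vanishing stepsizes. All assumptions are the original ones. In particular, the approximate function is only required to be continuous in each argument separately, which we show to be strictly weaker than joint continuity in this setting. The convergence theorem for the Jacobi algorithm follows in a few more lines.
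\end{abstract}

\begin{IEEEkeywords}
Jacobi algorithm, line search, nonconvex optimization, pseudo-convexity, successive convex approximation.
\end{IEEEkeywords}

\section{Introduction}

In this paper, we revisit the convergence analysis of an iterative method for the problem
\begin{equation}
\begin{split}
\underset{\bx}{\textrm{minimize}}\quad & f(\bx)\\
\textrm{subject to}\quad & \bx\in\cX.
\end{split}
\label{eq:problem}
\end{equation}
Here $\cX\subseteq\mathbb{R}^{n}$ is nonempty, closed and convex, and $f:\mathbb{R}^{n}\to\mathbb{R}$ is continuously differentiable but possibly nonconvex.

The algorithm of Yang and Pesavento \cite{YP} minimizes a pseudo-convex approximation of $f$ in each iteration and performs a line search towards the minimizer. Their main theorem \cite[Th.~2]{YP} states that all limit points of the iterates are stationary. It covers conditional gradient, gradient projection and Jacobi iterations, and later work refers back to it for the proof; see, e.g., \cite[Sec.~II]{YPLO}.

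The proof in \cite{YP} first characterizes the fixed points and the descent directions of the algorithm. It then invokes a continuity theorem for optimal sets \cite{RD} twice, to pass to the limit in the approximate problem and in the line search. The classical alternative is the analysis of gradient related directions \cite[Secs.~1.2 and 2.2]{Bertsekas}. There one shows that the stepsizes must vanish along a subsequence with a nonstationary limit, and applies the mean value theorem to the last rejected trial step. To use it here, one must also prove that the directions are gradient related. A closely related theorem, for strictly convex and jointly continuous approximations, is \cite[Th.~4]{RHL}.

Two points require care in any proof of the full statement. Firstly, the theorem assumes only separate continuity of the approximate function, whereas the usual passage to the limit in the approximate problem uses joint continuity. Secondly, the successive line search does not commute with limits, so the limit of the updates need not be the update of the limit. Both effects occur in one dimension (Sec.~\ref{sec:examples}).

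The contribution of this paper is a direct proof that settles both points. Its two ingredients are the following:

1) The line search is examined at a single trial stepsize, chosen at the limit point. We never need a limit of the actual stepsizes or of the updated iterates.

2) The approximate functions are compared at finitely many fixed points, namely the vertices of a simplex and one further point. Pointwise convergence is then enough to show that a limit of minimizers is a minimizer.

The first idea is not new: a locally uniform decrease near a nonstationary point is the principle behind Polak's analysis of Armijo-type methods \cite[Ch.~1]{Polak}. Bounding functions by their values at the vertices of a simplex is also a familiar device for convex functions, for which pointwise convergence is locally uniform on the relative interior \cite[Sec.~10]{Rockafellar}; see \cite{HP} for its use with minimizers. Our second ingredient adapts this device to pseudo-convex functions and boundary minimizers, without uniform convergence. No result from these references is used in the proofs.

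Sec.~\ref{sec:prelim} collects the definitions, and Sec.~\ref{sec:main} states the algorithm and the results. The two examples are in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\emph{Notation:} Vectors are set in boldface, and $t$ is the iteration index. For a vector divided into blocks, $\bx_{-k}$ collects the blocks other than $\bx_{k}$, and $\nabla_{k}$ is the gradient in $\bx_{k}$. The gradient of $\tilde{f}(\bx;\by)$ is always taken in the first argument.

\section{Preliminaries on Stationary Points and Pseudo-Convex Functions}\label{sec:prelim}

This section contains all the background that the proofs require.

\textbf{Stationary point}. We call $\by\in\cX$ stationary for \eqref{eq:problem} when
\begin{equation}
\nabla f(\by)^{T}(\bx-\by)\geq0,\quad\forall\,\bx\in\cX.
\label{eq:stationary}
\end{equation}
A minimizer over $\cX$ of any differentiable function satisfies the corresponding first-order condition, as one sees by differentiating along the segment from $\by$ to $\bx$.

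\textbf{Pseudo-convex function}. A differentiable function $h$ is pseudo-convex on $\cX$ when, for all $\bp,\bv\in\cX$,
\begin{equation}
\nabla h(\bp)^{T}(\bv-\bp)\geq0\;\Longrightarrow\;h(\bp)\leq h(\bv).
\label{eq:pc}
\end{equation}
We use two well-known consequences \cite[Ch.~9]{Mangasarian}. If $\bp=\sum_{i}\lambda_{i}\bv_{i}$ is a convex combination of points of $\cX$, then
\begin{equation}
h(\bp)\leq\max_{i}h(\bv_{i}).
\label{eq:max}
\end{equation}
Indeed, $\sum_{i}\lambda_{i}\nabla h(\bp)^{T}(\bv_{i}-\bp)=0$, so \eqref{eq:pc} applies to at least one $\bv_{i}$. Moreover, for $\bx,\bz\in\cX$,
\begin{equation}
h(\bz)\leq h(\bx)\;\Longrightarrow\;\nabla h(\bx)^{T}(\bz-\bx)\leq0,
\label{eq:slope}
\end{equation}
because \eqref{eq:max} gives $h\leq h(\bx)$ on the segment from $\bx$ to $\bz$.

\textbf{Affine basis}. An affine basis in $\cX$ is an affinely independent family $\bv_{0},\ldots,\bv_{r}\in\cX$, where $r$ is the dimension of $\cX$. Each point of the affine hull of $\cX$ is uniquely of the form $\sum_{i}\lambda_{i}\bv_{i}$ with $\sum_{i}\lambda_{i}=1$. Its coordinates $\lambda_{i}$ are affine, hence continuous, functions of the point.

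\section{Convergence of the Successive Pseudo-Convex Approximation Algorithm}\label{sec:main}

In this section, we recall the algorithm of \cite{YP} and state its convergence theorem. The approximate function $\tilde{f}(\bx;\by)$ is subject to three assumptions:

\noindent(A1) For each $\by\in\cX$, $\tilde{f}(\cdot;\by)$ is pseudo-convex on $\cX$;

\noindent(A2) For each $\by\in\cX$, $\tilde{f}(\cdot;\by)$ is continuously differentiable, and for each $\bx\in\cX$, $\tilde{f}(\bx;\cdot)$ is continuous on $\cX$;

\noindent(A3) For each $\by\in\cX$, $\nabla\tilde{f}(\by;\by)=\nabla f(\by)$.

Iteration $t$ selects an arbitrary minimizer
\begin{equation}
\bz^{t}\in\mathcal{S}(\bx^{t})\triangleq\underset{\bx\in\cX}{\arg\min}\;\tilde{f}(\bx;\bx^{t}),
\label{eq:approx}
\end{equation}
which is denoted by $\mathbb{B}\bx^{t}$ in \cite{YP}, and moves to
\begin{equation}
\bx^{t+1}=\bx^{t}+\gamma^{t}(\bz^{t}-\bx^{t}).
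\label{eq:update}
\end{equation}
We write $\delta^{t}\triangleq\nabla f(\bx^{t})^{T}(\bz^{t}-\bx^{t})$. The stepsize $\gamma^{t}$ is given by one of two rules.

\textbf{Exact line search}. The stepsize is any minimizer of $f(\bx^{t}+\gamma(\bz^{t}-\bx^{t}))$ over $\gamma\in[0,1]$.

\textbf{Successive line search}. For fixed $\alpha,\beta\in(0,1)$, the stepsize is the largest $\gamma\in\{1,\beta,\beta^{2},\ldots\}$ that passes the test
\begin{equation}
f(\bx^{t}+\gamma(\bz^{t}-\bx^{t}))\leq f(\bx^{t})+\alpha\gamma\delta^{t}.
\label{eq:armijo}
\end{equation}
If none passes, we set $\gamma^{t}=0$.\footnote{This can happen only at a stationary point. If $\delta^{t}<0$, every sufficiently small $\gamma>0$ passes. If $\delta^{t}\geq0$, then (A3) and \eqref{eq:pc} show that $\bx^{t}$ also minimizes $\tilde{f}(\cdot;\bx^{t})$, so it is stationary by (A3).}

\begin{algorithm}[t]
\textbf{Data:} $\bx^{0}\in\cX$. For $t=0,1,2,\ldots$:
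\begin{enumerate}
\item[\textbf{S1:}] Select a minimizer $\bz^{t}$ as in \eqref{eq:approx}.
\item[\textbf{S2:}] Find $\gamma^{t}$ by either line search.
\item[\textbf{S3:}] Form $\bx^{t+1}$ as in \eqref{eq:update}.
\end{enumerate}
\caption{Successive pseudo-convex approximation \cite{YP}}
\label{alg:main}
\end{algorithm}

The procedure is listed as Algorithm~\ref{alg:main}. Along a convergent subsequence of its iterates, (A2) gives pointwise convergence of the approximate functions. The following proposition shows that this is enough.

\begin{prop}[Limits of minimizers]\label{prop:min}
Let $h_{t}$ be pseudo-convex functions on $\cX$ that converge pointwise on $\cX$ to a continuous function $h$. If $\bz^{t}$ minimizes $h_{t}$ over $\cX$ and $\bz^{t}\to\bz$, then $\bz$ minimizes $h$ over $\cX$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:prop}.
\end{IEEEproof}

\begin{thm}[{Stationarity of limit points \cite[Th.~2]{YP}}]\label{thm:main}
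Let $\{\bx^{t}\}$ be produced by Algorithm~\ref{alg:main}. In addition to (A1)--(A3), assume that
\begin{enumerate}
\item[\emph{(A4)}] $\mathcal{S}(\bx^{t})\neq\emptyset$ in every iteration;
\item[\emph{(A5)}] $\{\bz^{t}\}_{t\in\cT}$ is bounded whenever the subsequence $\{\bx^{t}\}_{t\in\cT}$ converges.
\end{enumerate}
Then all limit points of $\{\bx^{t}\}$ are stationary for \eqref{eq:problem}.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

We add three comments on the proof.

\textbf{On its structure}. Let $(\by,\bz)$ be a limit point of $(\bx^{t},\bz^{t})$. The whole proof is the chain
\begin{equation}
\tilde{f}(\by;\by)\leq\tilde{f}(\bz;\by)\leq\tilde{f}(\bx;\by),\quad\forall\,\bx\in\cX.
\label{eq:chain}
\end{equation}
The first inequality holds because the line search prevents $\bz-\by$ from being a descent direction. The second is Proposition~\ref{prop:min}. The fixed point characterization \cite[Prop.~1]{YP} is not invoked, and stationary and nonstationary iterates are treated alike.

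\textbf{On the continuity assumption}. If $\tilde{f}$ is jointly continuous, the second inequality in \eqref{eq:chain} is simply the limit of $\tilde{f}(\bz^{t};\bx^{t})\leq\tilde{f}(\bx;\bx^{t})$. In that setting, which is the one the usual limit arguments address, Appendix~\ref{app:prop} can be omitted altogether. Its only purpose is to cover (A2) as stated.

\textbf{On the approximate problem}. Its solution may be nonunique and may lie on the boundary of $\cX$, and $\cX$ may be unbounded or have empty interior. Solvability is assumed only at the iterates; at the limit point it follows from \eqref{eq:chain}.

\subsection{The Jacobi Algorithm}

Suppose that $\cX=\cX_{1}\times\cdots\times\cX_{K}$. The Jacobi algorithm replaces \eqref{eq:approx} by
\begin{equation}
\bz_{k}^{t}\in\underset{\bx_{k}\in\cX_{k}}{\arg\min}\;f(\bx_{k},\bx_{-k}^{t}),\quad k=1,\ldots,K.
\label{eq:jacobi}
\end{equation}
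Sums of pseudo-convex functions can fail to be pseudo-convex, so Theorem~\ref{thm:main} does not apply directly. Its proof, however, works block by block.

\begin{thm}[{\cite[Th.~3]{YP}}]\label{thm:jacobi}
Let $f$ be pseudo-convex in each block when the other blocks are fixed. Run Algorithm~\ref{alg:main} with \eqref{eq:jacobi} in place of \eqref{eq:approx}, and assume that these minimizers exist and satisfy (A5). Then all limit points of $\{\bx^{t}\}$ are stationary for \eqref{eq:problem}.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:jacobi}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

The following examples illustrate the two points raised in the introduction. They are not used in the proofs.

\subsection{An Approximate Function Without Joint Continuity}

Let $\cX=[0,1]$ and
\[
f(x)=\frac{x^{2}}{2(1+x^{4})},\qquad
\tilde{f}(x;y)=-\frac{xy^{3}}{x^{2}+y^{6}}\quad(y>0),
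\]
with $\tilde{f}(\cdot;0)=0$. This function satisfies (A2). For $y>0$,
\[
\nabla\tilde{f}(x;y)=\frac{y^{3}(x^{2}-y^{6})}{(x^{2}+y^{6})^{2}}
\]
has the sign of $x-y^{3}$ on $\cX$ and equals $f'(y)$ at $x=y$. Together with $f'(0)=0$, this gives (A1) and (A3), and compactness gives (A4) and (A5).

Since $f$ is strictly increasing on $\cX$, the exact line search started at $x^{0}\in(0,1)$ yields $x^{t+1}=z^{t}=(x^{t})^{3}\to0$. However, $\tilde{f}(z^{t};x^{t})=-1/2$ for all $t$, whereas $\tilde{f}(0;0)=0$. Thus the optimal values do not converge to that of the limit problem, although the minimizers converge to a minimizer.

\subsection{A Discontinuous Successive Line Search}

Let $\cX=[-1,1]$, $f(x)=x^{2}/2$, $\tilde{f}(x;y)=xy$ and $\alpha=\beta=1/2$. At a point $y>0$, the approximate problem is solved by $-1$, and \eqref{eq:armijo} reduces to $\gamma\leq y/(1+y)$. The stepsize is therefore $1/4$ for $1/3\leq y<1$ and $1/2$ for $y=1$. As $y\uparrow1$, the updated point tends to $1/2$, while the update of $y=1$ is $0$. Hence the limit of the updates cannot be identified by continuity of the data, as is done in \cite[App.~B]{YP}. Our proof makes no such identification.

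\section{Concluding Remarks}\label{sec:conclusion}

We have proved the convergence theorem of \cite{YP} under its original assumptions and for both stepsize rules. Fixing one trial stepsize removes the need to follow the line search to the limit, and fixing one simplex removes the need for joint continuity. Beyond linear algebra, the argument uses only continuity, the definition of the derivative and the Bolzano--Weierstrass theorem.

\appendices

\section{Proof of Proposition~\ref{prop:min}}\label{app:prop}

\begin{IEEEproof}
Since $\cX$ is closed, $\bz\in\cX$. Let $\bv_{0},\ldots,\bv_{r}$ be any affine basis in $\cX$, and let $\bb$ be its average. Fix $s>0$, put $\bb^{t}\triangleq\bb+s(\bz-\bz^{t})$, and consider the point
\[
\bp\triangleq\frac{\bb+s\bz}{1+s}=\frac{\bb^{t}+s\bz^{t}}{1+s},
\]
which lies in $\cX$ and does not depend on $t$. The points $\bb^{t}$ lie in the affine hull of $\cX$ and tend to $\bb$, whose coordinates are all positive. For large $t$, therefore, $\bb^{t}$ is a convex combination of the $\bv_{i}$, and $\bp$ is a convex combination of the $\bv_{i}$ and $\bz^{t}$. As $\bz^{t}$ minimizes $h_{t}$, \eqref{eq:max} gives
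\[
h_{t}(\bp)\leq\max_{i}h_{t}(\bv_{i}).
\]
Letting first $t\to\infty$ and then $s\to\infty$, we obtain
\begin{equation}
h(\bz)\leq\max_{i}h(\bv_{i}).
\label{eq:basis}
\end{equation}
For any $\bx\in\cX$ and $\epsilon\in(0,1)$, the points $\bx+\epsilon(\bv_{i}-\bx)$ again form an affine basis in $\cX$. Applying \eqref{eq:basis} to them and letting $\epsilon\to0$ yields $h(\bz)\leq h(\bx)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{IEEEproof}
Since $\tilde{f}(\bz^{t};\bx^{t})\leq\tilde{f}(\bx^{t};\bx^{t})$, \eqref{eq:slope} and (A3) give $\delta^{t}\leq0$ for all $t$.

\emph{Step 1.} Let $\by$ be a limit point of $\{\bx^{t}\}$. As $\delta^{t}\leq0$, neither line search increases $f$, so $f(\bx^{t})\geq f(\by)$ for all $t$. By (A5), there is a subsequence $\cT$ along which $(\bx^{t},\bz^{t})\to(\by,\bz)\in\cX\times\cX$. We claim that
\begin{equation}
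\delta\triangleq\lim_{\cT\ni t\to\infty}\delta^{t}=\nabla f(\by)^{T}(\bz-\by)\geq0.
\label{eq:claim}
\end{equation}
Otherwise $\delta<\alpha\delta$, and by the definition of the derivative we can fix $\gamma\in\{1,\beta,\beta^{2},\ldots\}$ such that
\[
f(\by+\gamma(\bz-\by))<f(\by)+\alpha\gamma\delta.
\]
By continuity, this $\gamma$ passes the test \eqref{eq:armijo} for all large $t\in\cT$. The successive line search then selects $\gamma^{t}\geq\gamma$, and the exact line search does at least as well as the step $\gamma$. In both cases,
\[
f(\by)\leq f(\bx^{t+1})\leq f(\bx^{t})+\alpha\gamma\delta^{t}.
\]
Along $\cT$, the right side tends to $f(\by)+\alpha\gamma\delta<f(\by)$. This contradiction proves \eqref{eq:claim}.

\emph{Step 2.} By \eqref{eq:claim}, (A3) and \eqref{eq:pc}, $\tilde{f}(\by;\by)\leq\tilde{f}(\bz;\by)$. By (A1) and (A2), Proposition~\ref{prop:min} applies to $h_{t}=\tilde{f}(\cdot;\bx^{t})$, $t\in\cT$, so $\bz$ minimizes $\tilde{f}(\cdot;\by)$ over $\cX$. Hence $\by$ minimizes it too. By (A3), the first-order condition at $\by$ is exactly \eqref{eq:stationary}.
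\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:jacobi}}\label{app:jacobi}

\begin{IEEEproof}
By \eqref{eq:slope}, $\nabla_{k}f(\bx^{t})^{T}(\bz_{k}^{t}-\bx_{k}^{t})\leq0$ for each $k$, so $\delta^{t}\leq0$. This and (A5) are the only properties of $\bz^{t}$ used in Step~1 above. For a limit point $\by$, that step gives $\bz$ with
\[
{\textstyle\sum_{k=1}^{K}}\nabla_{k}f(\by)^{T}(\bz_{k}-\by_{k})\geq0.
\]
Each term is a limit of nonpositive numbers, so each term is zero. Consequently,
\[
f(\by)\leq f(\bz_{k},\by_{-k})\leq f(\bx_{k},\by_{-k}),\quad\forall\,\bx_{k}\in\cX_{k},
\]
where the first inequality follows from \eqref{eq:pc}, and the second from \eqref{eq:jacobi} and the continuity of $f$. Thus $\by_{k}$ minimizes $f(\cdot,\by_{-k})$ over $\cX_{k}$. The sum of the $K$ first-order conditions is \eqref{eq:stationary}.
\end{IEEEproof}

\end{document}
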